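\documentclass[a4paper,11pt,oneside]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[english]{babel}
\usepackage[T1]{fontenc}
\usepackage{indentfirst}

\newcommand{\R}{\mathbb R}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{oss}[thm]{Remark}

\begin{document}

\title{A short proof of consensus for the Hegselmann--Krause model\\ with bounded time variable delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of a theorem of Continelli and Pignotti: for a positive, bounded and continuous influence function, and a continuous time delay with an arbitrary finite upper bound, the Hegselmann--Krause model reaches consensus at an exponential rate independent of the number of agents. The proof rests on an elementary inequality which compares each opinion with the mean opinion at an earlier time. The same argument covers bounded distributed and pair-dependent delays.
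\end{abstract}

\section{Introduction}

The Hegselmann--Krause model \cite{HK} is a basic example of a multiagent system: each agent moves its opinion towards those of the others, and one asks whether all opinions merge in the long run. Since information takes time to travel, the opinions that an agent reacts to may be out of date. This leads to systems with time delay.

For a time variable delay, exponential consensus was obtained in \cite{CPP} under a smallness condition. Haskovec treated normalized weights by a convexity argument in \cite{H1}, and proved consensus for any constant delay, without a rate, in \cite{H2}. For delay-independent results in the control literature, see \cite{SB,PC}. Building on the work of Rodriguez Cartabia \cite{RC} on the Cucker--Smale model, Continelli and Pignotti \cite{CP} proved exponential consensus for any bounded continuous delay, with a rate independent of the number of agents. Related methods have since been applied to state-dependent delays \cite{HRC} and to networks with communication failures \cite{CCP1,CCP2}. Our aim is to simplify the proof of the main theorem of \cite{CP}.

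Let $N\ge2$, and let $x_i(t)\in\R^d$ denote the opinion held by agent $i$ at time $t$. We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and scalar product. The model is
\begin{equation}\label{hk}
\frac{d}{dt}x_i(t)=\sum_{j:j\ne i}a_{ij}(t)\big(x_j(t-\tau(t))-x_i(t)\big),\quad t>0,\quad i=1,\dots,N,
\end{equation}
with weights
\begin{equation}\label{weight}
a_{ij}(t):=\frac{1}{N-1}\,\psi\big(x_i(t),x_j(t-\tau(t))\big).
\end{equation}
Here $\bar\tau>0$ is a given constant, the delay $\tau:[0,\infty)\to[0,\bar\tau]$ is continuous, and the influence function $\psi:\R^d\times\R^d\to\R$ is positive, bounded and continuous. By a solution we mean a family of functions $x_i$, continuous on $[-\bar\tau,\infty)$ and of class $C^1$ on $(0,\infty)$, which satisfies the system. Its restriction to $[-\bar\tau,0]$ is the initial datum. We set
$$
d(t):=\max_{i,j}|x_i(t)-x_j(t)|,\qquad
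D_0:=\max_{i,j}\,\max_{r,s\in[-\bar\tau,0]}|x_i(r)-x_j(s)|,
$$
and
$$
K:=\|\psi\|_\infty,\qquad
R:=\max_i\max_{s\in[-\bar\tau,0]}|x_i(s)|,\qquad
\psi_0:=\min_{|y|,|z|\le R}\psi(y,z)>0.
$$
The following statement is \cite[Theorem 1.1]{CP}, with an explicit rate.

\begin{thm}\label{cons}
Let $\psi$ be positive, bounded and continuous, and let $\tau:[0,\infty)\to[0,\bar\tau]$ be continuous. For each solution of \eqref{hk}--\eqref{weight} with continuous initial datum,
\begin{equation}\label{estimate}
d(t)\le D_0\,e^{-\gamma(t-2\bar\tau)},\quad\forall t\ge0,
\end{equation}
where
\begin{equation}\label{constants}
\gamma:=\frac1{3\bar\tau}\ln\frac1{1-\delta}>0,\qquad
\delta:=e^{-3K\bar\tau}\min\{1,\psi_0\bar\tau\}\in(0,1).
\end{equation}
In particular, $\gamma$ depends only on $K$, $\psi_0$ and $\bar\tau$, and not on $N$.
\end{thm}

The idea of the proof is as follows. Suppose that all opinions lie in a half-space during a time interval of length $\bar\tau$. From then on, the distance of each opinion from the boundary, multiplied by $e^{Kt}$, is nondecreasing. One integration then shows that, on a later interval, \emph{each} distance is at least $\delta$ times the earlier \emph{mean} distance. The mean distances from the two faces of a slab add up to its width. Hence a slab containing the opinions shrinks by the factor $1-\delta$.

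The proof in \cite{CP} instead selects two agents realizing the diameter and estimates their difference. It distinguishes two cases, according to whether their projections change order, and then needs a further estimate to pass from the diameter at one time to the diameter over a time interval \cite[Lemmas 2.6 and 2.7]{CP}. These steps are replaced here by the single integration in Lemma \ref{L2}, which involves the equation of only one agent at a time.

Several ingredients are known. Projections and iteration over time intervals are used in \cite{H2,RC,CP}. Lemma \ref{L1} is the standard positivity property of cooperative delay systems (see \cite{Smith}), and it appears in another form in \cite[Lemma 2.1 and (2.13)--(2.14)]{CP}. Deducing the decay of an oscillation from a lower bound for nonnegative solutions is the classical argument of Doeblin for Markov chains (see \cite{Seneta}) and of Moser \cite{Moser} for parabolic equations. The closest estimate that we know for delayed opinion models is \cite[Proposition 3.6]{CCP2}, which builds on \cite{CCP1}. There, all opinions are compared with that of one agent, a root of the interaction graph, and the constant tends to zero as $N\to\infty$. We compare them with the mean opinion. The $N-1$ contributions of size $1/(N-1)$ then add up, and this gives the uniformity in $N$. No result from these works is used in our proof.

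The paper is arranged as follows. Sect.~\ref{Prel} contains the two lemmas, and in Sect.~\ref{proof} we deduce Theorem \ref{cons}. In Sect.~\ref{distributed} we apply the same argument to distributed and pair-dependent delays.

\section{Preliminaries}\label{Prel}

Fix a solution $\{x_i\}_{i=1,\dots,N}$ as in Theorem \ref{cons}. Given an affine function $\ell:\R^d\to\R$, put
$$u_i(t):=\ell(x_i(t)).$$
Applying the linear part of $\ell$ to \eqref{hk}, we find that $u_i'(t)=\sum_{j\ne i}a_{ij}(t)\big(u_j(t-\tau(t))-u_i(t)\big)$. Equivalently,
\begin{equation}\label{identity}
\frac{d}{dt}\big(e^{Kt}u_i(t)\big)
=e^{Kt}\bigg[\Big(K-\sum_{j:j\ne i}a_{ij}(t)\Big)u_i(t)+\sum_{j:j\ne i}a_{ij}(t)\,u_j(t-\tau(t))\bigg].
\end{equation}
Since $0<a_{ij}\le K/(N-1)$, all coefficients on the right-hand side are nonnegative.

\begin{lem}\label{L1}
Let $T\ge0$, and assume that $u_1,\dots,u_N$ are nonnegative on $[T-\bar\tau,T]$. Then each $u_i$ is nonnegative on $[T-\bar\tau,\infty)$, and $e^{Kt}u_i(t)$ is nondecreasing on $[T,\infty)$.
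\end{lem}

\begin{proof}
Suppose first that all the $u_i$ are strictly positive on $[T-\bar\tau,T]$. If there were a first time $S>T$ at which one of them vanishes, the right-hand side of \eqref{identity} would be nonnegative on $(T,S)$. This would give $e^{KS}u_i(S)\ge e^{KT}u_i(T)>0$ for every $i$, a contradiction. So the $u_i$ remain positive.

In general, we apply this to $\ell+\epsilon$ and let $\epsilon\to0^+$, obtaining $u_i\ge0$ on $[T-\bar\tau,\infty)$. The monotonicity now follows from \eqref{identity}.
\end{proof}

\begin{oss}\label{bound}
Take $T=0$ and $\ell(x)=R-\langle x,v\rangle$, with $v$ any unit vector. Lemma \ref{L1} gives $|x_i(t)|\le R$ for all $i$ and all $t\ge-\bar\tau$. Therefore $a_{ij}(t)\ge\psi_0/(N-1)$ for all $t>0$.
\end{oss}

We can now compare each agent with the mean.

\begin{lem}\label{L2}
Under the assumptions of Lemma \ref{L1}, and with $\delta$ as in \eqref{constants},
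\begin{equation}\label{harnack}
u_i(t)\ge\frac{\delta}{N}\sum_{j=1}^N u_j(T),\quad\forall t\in[T+2\bar\tau,T+3\bar\tau],\quad\forall i=1,\dots,N.
\end{equation}
\end{lem}

\begin{proof}
For $s\ge T+\bar\tau$ we have $T\le s-\tau(s)\le s$, so Lemma \ref{L1} gives
$$e^{Ks}u_j(s-\tau(s))\ge e^{K(s-\tau(s))}u_j(s-\tau(s))\ge e^{KT}u_j(T).$$
Dropping the first term in \eqref{identity} and using Remark \ref{bound}, we get
\begin{equation}\label{growth}
\frac{d}{ds}\big(e^{K(s-T)}u_i(s)\big)\ge\frac{\psi_0}{N-1}\sum_{j:j\ne i}u_j(T),\quad\forall s\ge T+\bar\tau.
\end{equation}
On $(T,T+\bar\tau)$ the same derivative is nonnegative. Integrating from $T$ to $t\ge T+2\bar\tau$ yields
$$
e^{K(t-T)}u_i(t)\ge u_i(T)+\frac{\psi_0\bar\tau}{N-1}\sum_{j:j\ne i}u_j(T)
\ge\frac{\min\{1,\psi_0\bar\tau\}}{N}\sum_{j=1}^Nu_j(T).
$$
For $t\le T+3\bar\tau$, this implies \eqref{harnack}.
\end{proof}

\section{Proof of Theorem \ref{cons}}\label{proof}

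\begin{proof}
Fix a unit vector $v\in\R^d$. For each integer $n\ge0$, let $m_n$ and $M_n$ be the minimum and the maximum of $\langle x_i(s),v\rangle$ over all $i$ and all $s\in[3n\bar\tau-\bar\tau,3n\bar\tau]$, and let
$$c_n:=\frac1N\sum_{j=1}^N\langle x_j(3n\bar\tau),v\rangle.$$
The affine functions $\langle\cdot,v\rangle-m_n$ and $M_n-\langle\cdot,v\rangle$ both satisfy the assumptions of Lemma \ref{L1} with $T=3n\bar\tau$. Applying Lemma \ref{L2} to each of them, we obtain
$$
m_{n+1}-m_n\ge\delta(c_n-m_n),\qquad M_n-M_{n+1}\ge\delta(M_n-c_n).
$$
Adding these inequalities gives $M_{n+1}-m_{n+1}\le(1-\delta)(M_n-m_n)$. Since $M_0-m_0\le D_0$, it follows that
$$M_n-m_n\le(1-\delta)^nD_0=e^{-3n\bar\tau\gamma}D_0.$$

Given $t\ge0$, choose $n\ge0$ such that $3n\bar\tau-\bar\tau\le t\le3n\bar\tau+2\bar\tau$. By Lemma \ref{L1}, all the numbers $\langle x_i(t),v\rangle$ lie in $[m_n,M_n]$. Hence
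$$\langle x_i(t)-x_j(t),v\rangle\le e^{-3n\bar\tau\gamma}D_0\le e^{-\gamma(t-2\bar\tau)}D_0.$$
Taking the maximum over $i$, $j$ and all unit vectors $v$, we obtain \eqref{estimate}.
\end{proof}

\begin{oss}
The statement in \cite{CP} does not specify $\gamma$. The proof there gives the rate \eqref{constants} with $\delta$ replaced by
$$
\delta^*:=e^{-3K\bar\tau}\min\{1,\psi_0\beta\}\ge\delta,\qquad\text{where }\ \beta:=\int_{\bar\tau}^{2\bar\tau}e^{Ks}\,ds.
$$
Our argument also gives this value, if the points $x_j(T)$ are replaced by the time averages
$$p_j:=\frac1\beta\int_{T+\bar\tau}^{T+2\bar\tau}e^{K(s-T)}x_j(s-\tau(s))\,ds.$$
Indeed, in the setting of Lemma \ref{L1}, for $t\ge T+2\bar\tau$ we have
$$
e^{K(t-T)}u_i(t)\ge\ell(p_i)\ge0,\qquad
e^{K(t-T)}u_i(t)\ge\frac{\psi_0\beta}{N-1}\sum_{j:j\ne i}\ell(p_j).
$$
The first bound holds because $e^{K(t-T)}u_i(t)\ge u_i(r)\ge0$ for all $r\in[T,t]$. The second follows by integrating \eqref{identity} over $[T+\bar\tau,T+2\bar\tau]$ and using the monotonicity. Combining them with weights $1/N$ and $(N-1)/N$, we get $u_i(t)\ge\frac{\delta^*}{N}\sum_j\ell(p_j)$ on $[T+2\bar\tau,T+3\bar\tau]$. The points $p_j$ do not depend on $\ell$, so the proof above applies with $\delta^*$ in place of $\delta$ and $c_n=\frac1N\sum_j\langle p_j,v\rangle$.
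\end{oss}

\begin{oss}
By Lemma \ref{L1}, for every unit vector $v$ the projections stay in $[m_0,M_0]$. Thus $|x_i(t)-x_j(s)|\le D_0$ for all $s,t\ge-\bar\tau$. If $\psi(y,z)=\tilde\psi(|y-z|)$, we may therefore replace $\psi_0$ by $\min_{[0,D_0]}\tilde\psi$, as in \cite[Remark 3.1]{CP}.
\end{oss}

\section{Distributed and pair-dependent time delays}\label{distributed}

The proof of Theorem \ref{cons} never compares the information received by two different agents, so the agents need not share the same delay. For $t>0$ and $i\ne j$, let $\nu_{ij}^t$ be a Borel probability measure on $[0,\bar\tau]$. Consider the system
\begin{equation}\label{hkd}
\frac{d}{dt}x_i(t)=\sum_{j:j\ne i}\int b_{ij}(t,r)\big(x_j(t-r)-x_i(t)\big)\,d\nu_{ij}^t(r),\quad t>0,\quad i=1,\dots,N,
\end{equation}
where $b_{ij}(t,r):=\frac1{N-1}\psi(x_i(t),x_j(t-r))$. We make no claim about existence of solutions in this generality.

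\begin{thm}\label{consd}
Let $\psi$ be positive, bounded and continuous. Each solution of \eqref{hkd} which is continuous on $[-\bar\tau,\infty)$ and of class $C^1$ on $(0,\infty)$ satisfies \eqref{estimate}, with $\gamma$ given by \eqref{constants}.
\end{thm}

\begin{proof}
Identity \eqref{identity} becomes
\begin{align*}
\frac{d}{dt}\big(e^{Kt}u_i(t)\big)
={}&e^{Kt}\Big(K-\sum_{j:j\ne i}\int b_{ij}(t,r)\,d\nu_{ij}^t(r)\Big)u_i(t)\\
&+e^{Kt}\sum_{j:j\ne i}\int b_{ij}(t,r)\,u_j(t-r)\,d\nu_{ij}^t(r).
\end{align*}
The coefficients are again nonnegative, which is all that the proof of Lemma \ref{L1} requires. As in Remark \ref{bound}, it follows that $b_{ij}\ge\psi_0/(N-1)$. Under the assumptions of Lemma \ref{L1}, for $s\ge T+\bar\tau$ we have $e^{Ks}u_j(s-r)\ge e^{KT}u_j(T)$ for every $r\in[0,\bar\tau]$. Since $\nu_{ij}^s$ has mass one, this gives \eqref{growth}, and hence Lemma \ref{L2}. The proof in Sect.~\ref{proof} uses only these two lemmas.
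\end{proof}

\begin{oss}
Let $0\le\tau_1(t)<\tau_2(t)\le\bar\tau$, and let $\alpha$ be a positive continuous function on $[0,\bar\tau]$. Taking for $\nu_{ij}^t$ the normalized restriction of $\alpha(r)\,dr$ to $[\tau_1(t),\tau_2(t)]$, we recover the distributed delay result \cite[Theorem 5.2]{CP}. Taking the Dirac mass at $\tau_{ij}(t)\in[0,\bar\tau]$, we obtain a rate independent of $N$ for all-to-all interaction with pair-dependent delays. For such delays, the contraction factor in \cite[Lemma 5]{HRC} tends to $1$ as $N\to\infty$.
\end{oss}

\begin{thebibliography}{99}

\bibitem{CPP} Y.-P. Choi, A. Paolucci and C. Pignotti, Consensus of the Hegselmann--Krause opinion formation model with time delay, \emph{Math. Methods Appl. Sci.} 44 (2021), 4560--4579.

\bibitem{CCP1} C. Cicolani, E. Continelli and C. Pignotti, First and second-order Cucker--Smale models with non-universal interaction, time delay and communication failures, \emph{J. Dynam. Differential Equations} (2025), doi:10.1007/s10884-025-10452-4.

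\bibitem{CCP2} C. Cicolani, E. Continelli and C. Pignotti, Asymptotic consensus and flocking under decaying persistent excitation on rooted digraphs, arXiv:2608.27263 (2026).

\bibitem{CP} E. Continelli and C. Pignotti, Consensus for the Hegselmann--Krause model with time variable time delays, arXiv:2206.12151 (June 2022); numbering refers to this version. Journal version: \emph{Math. Methods Appl. Sci.} (2023), doi:10.1002/mma.9599.

\bibitem{H1} J. Haskovec, A simple proof of asymptotic consensus in the Hegselmann--Krause and Cucker--Smale models with normalization and delay, \emph{SIAM J. Appl. Dyn. Syst.} 20 (2021), 130--148.

\bibitem{H2} J. Haskovec, Direct proof of unconditional asymptotic consensus in the Hegselmann--Krause model with transmission-type delay, arXiv:2010.14071 (2020).

\bibitem{HRC} J. Haskovec and M. Rodriguez Cartabia, Optimal condition for asymptotic consensus in the Hegselmann--Krause model with finite speed of information propagation, arXiv:2303.07140 (2023).

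\bibitem{HK} R. Hegselmann and U. Krause, Opinion dynamics and bounded confidence models, analysis, and simulation, \emph{J. Artif. Soc. Soc. Simul.} 5 (2002).

\bibitem{Moser} J. Moser, A Harnack inequality for parabolic differential equations, \emph{Comm. Pure Appl. Math.} 17 (1964), 101--134.

\bibitem{PC} A. V. Proskurnikov and G. C. Calafiore, Delay robustness of consensus algorithms: continuous-time theory, \emph{IEEE Trans. Automat. Control} 68 (2023), 5301--5316.

\bibitem{RC} M. Rodriguez Cartabia, Cucker--Smale model with time delay, \emph{Discrete Contin. Dyn. Syst.} 42 (2022), 2409--2432.

\bibitem{Seneta} E. Seneta, \emph{Non-negative Matrices and Markov Chains}, 2nd ed., Springer, New York, 1981.

\bibitem{Smith} H. L. Smith, \emph{Monotone Dynamical Systems}, Math. Surveys Monogr. 41, Amer. Math. Soc., Providence, 1995.

\bibitem{SB} C. Somarakis and J. S. Baras, Delay-independent stability of consensus networks with application to flocking, in \emph{Proc. 12th IFAC Workshop on Time Delay Systems}, 2015, 159--164.

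\end{thebibliography}

\end{document}
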